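# Exact Rank-1 L1-norm TUCKER2 Decomposition with Exponent $D+M-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-1 L1-TUCKER2 fits one pair of unit vectors to $N$ matrices of size $D\times M$. Markopoulos, Chachlakis, and Papalexakis solved it with cost $\mathcal O(N^\rho)$ for data in general position, where $\rho\le DM$ is the dimension of the span of the matrices. We prove the following. i) For fixed $D,M$ and arbitrary data, the problem is solvable with cost $\mathcal O(N^{\kappa}\log N)$, where $\kappa=\min\{\rho-1,\,D+M-2\}$ and $\rho\ge2$. The method extends to every decomposition rank and tensor order. ii) Candidate sets that are invariant to rescaling of the samples need $\Omega(N^\kappa)$ elements in the worst case. iii) No algorithm has an exponent below $\kappa$, for any fixed matrix size, unless CNF satisfiability with unbounded clause width admits an exponential speedup. For unrestricted matrix sizes, the same holds for the cost $2^N$, with respect to formula satisfiability.

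## I. Introduction and Problem Statement

TUCKER2 decomposition compresses a collection of matrices by a common left basis and a common right basis. Its squared-error criterion is easily misled by outliers, which led Pang, Li, and Yuan [2] to an L1-norm version and an approximate solver. For vector samples, this version is L1-norm principal-component analysis (L1-PCA), solved exactly in [3]. Markopoulos, Chachlakis, and Papalexakis [1] gave the first exact algorithms for matrix samples, at rank 1. Later work developed approximate solvers for higher ranks and orders [4], [5]. Recently, L1-PCA was proved W[1]-hard in the dimension, in its equivalent form of norm maximization over a zonotope [6], [7]. That result does not determine the exponent for any fixed size.

Formally, given $X_1,\dots,X_N\in\mathbb R^{D\times M}$, rank-$d$ L1-TUCKER2 is

$$
\underset{U^\top U=V^\top V=I_d}{\text{maximize}}\ \sum_{i=1}^N\|U^\top X_iV\|_1, \tag{1}
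$$

where $\|\cdot\|_1$ is the entrywise L1-norm. Our main subject is the case $d=1$,

$$
f^*=\max_{\|u\|=\|v\|=1}\ \sum_{i=1}^N|u^\top X_iv|, \tag{2}
$$

where $\|\cdot\|$ is the Euclidean norm. Define

$$
\rho=\dim\operatorname{span}\{X_1,\dots,X_N\},\qquad \kappa=\min\{\rho-1,\ D+M-2\}.
$$

For $\rho\le1$, one singular-value decomposition solves (2), so we assume $\rho\ge2$.

The two algorithms of [1] are an exhaustive search over $2^{N-1}$ sign vectors and a search of cost $\mathcal O(N^\rho)$ over the cells of a hyperplane arrangement. Classical arrangement algorithms [8], used as in [9], lower the second cost to $\mathcal O(N^{\rho-1})$ for $\rho\ge3$. For generic data with $N\ge DM$, this exponent is $DM-1$. We know of no smaller published exponent for (2).

In this work, we solve (2) with cost $\mathcal O(N^\kappa\log N)$ and no assumption on the data (Proposition 1). For generic data, the exponent falls by $(D-1)(M-1)$: from 8 to 4 for $3\times3$ samples, and from 399 to 38 for $20\times20$ samples. We also treat growing matrix sizes and solve (1) for every $d$ (Propositions 2 and 3). The constants hidden in our bounds are large, and we make no claim about practical speed.

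We then show that $\kappa$ is the right exponent. The bound on candidate sets (Proposition 4) is unconditional. The bounds on running time (Propositions 5 and 6) are conditional, and we state them as reductions from satisfiability problems.

## II. Exact Solution

In this section, cost counts arithmetic operations and comparisons. Zero samples do not affect (2) and are discarded.

### A. Reformulation into a search over sign patterns

For $b\in\{\pm1\}^N$, write $S(b)=\sum_i b_iX_i$. The metric of (2) equals $\max_b u^\top S(b)v$. Exchanging the two maximizations gives the starting point of [1].

**Lemma 1** ([1, Proposition 1]). *It holds that $f^*=\max_b\sigma_{\max}(S(b))$. If $b$ attains this maximum, a dominant singular-vector pair of $S(b)$ solves (2).* □

We call such a $b$ *optimal*. As in [1], solving (2) exactly means finding one.

A *strict pattern* of real polynomials $p_1,\dots,p_N$ is a vector $b\in\{\pm1\}^N$ for which some point $z$ satisfies $b_ip_i(z)>0$ for all $i$. We now locate an optimal vector among the strict patterns of polynomials in only $\kappa$ variables.

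If $\kappa=D+M-2$, set

$$
p_i(x,y)=\begin{bmatrix}1\\x\end{bmatrix}^{\!\top}X_i\begin{bmatrix}1\\y\end{bmatrix},\qquad x\in\mathbb R^{D-1},\ y\in\mathbb R^{M-1}.
$$

These polynomials are nonzero, so the points at which none vanishes are dense. Take a solution $(u,v)$ of (2), with signs chosen so that $u_1,v_1\ge0$. It is a limit of normalized pairs $([1;x],[1;y])$ at such points. Along a subsequence, the strict pattern is a constant $b$. Hence $b_iu^\top X_iv\ge0$ for all $i$, and $\sigma_{\max}(S(b))\ge u^\top S(b)v=f^*$.

If $\kappa=\rho-1$, choose a basis $E_1,\dots,E_\rho$ among the samples. Let $c_i$ be the coordinate vector of $X_i$, and set $p_i(z)=c_i^\top[1;z]$. For a solution $(u,v)$, the vector $w=(u^\top E_jv)_j$ is nonzero and satisfies $u^\top X_iv=c_i^\top w$. Negating $u$ if necessary, assume $w_1\ge0$. Then $w$ is a limit of positive multiples of vectors $[1;z]$ at which no $p_i$ vanishes, and the same argument applies. This proves Lemma 2.

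**Lemma 2.** *The polynomials $p_1,\dots,p_N$ have $\kappa$ variables and degree at most 2, and one of their strict patterns is optimal.* □

### B. Exact Algorithm 1: Sweep for matrices of fixed size

Computing the signs separately in every cell would cost order $N^{\kappa+1}$. To remove the extra factor $N$, we cover the patterns by $\mathcal O(N^{\kappa-1})$ curves and update $S(b)$ along each curve. The perturbation and the connected-component argument below follow ideas of Basu, Pollack, and Roy [10], [11, Ch. 13].

For later use, we consider any polynomials $p_1,\dots,p_N$ of degree at most $\delta$ in $k$ variables, with $k,\delta\ge1$ fixed. Each $p_i$ carries a vector $w_i$ of fixed length, and we maintain $\sum_i b_iw_i$.

*Removing degeneracy.* Write the variables as $(t,y)\in\mathbb R\times\mathbb R^{k-1}$, and define

$$
q_i(t,y)=p_i(t,y)+\eta\,(1+iy_1+\dots+i^{k-1}y_{k-1})^\delta. \tag{3}
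$$

For each strict pattern $b$ of the $p_i$, fix a point $(t_b,y_b)$ that realizes it. We claim that, for all sufficiently small $\eta>0$ and every such $b$:

- (a) $b_iq_i(t_b,y_b)>0$ for all $i$;
- (b) no $k$ of the polynomials $q_i(t_b,\cdot)$ have a common zero.

Property (a) follows from continuity. For (b), recall that the resultant of $k$ forms of degree $\delta$ in $k$ variables is a homogeneous polynomial in their coefficients, which vanishes exactly when they have a common nonzero complex root [12, Ch. 3]. Homogenize $k$ of the polynomials $q_i(t_b,\cdot)$ to degree $\delta$. Their resultant is a polynomial in $\eta$, whose top coefficient is the resultant of the forms $(y_0+iy_1+\dots+i^{k-1}y_{k-1})^\delta$. This coefficient is nonzero because a Vandermonde matrix is nonsingular. Thus (b) fails for only finitely many $\eta$.

*Locating a pattern.* Fix a strict pattern $b$. The closed set

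$$
\mathcal K=\{y:\ b_iq_i(t_b,y)\ge0\text{ for all }i\}
$$

is nonempty by (a). Choose $y^*\in\mathcal K$ whose set $\mathcal I=\{i:q_i(t_b,y^*)=0\}$ is maximal under inclusion. By (b), $|\mathcal I|\le k-1$. Let $\mathcal C$ be the connected component of $\{y:q_i(t_b,y)=0,\ i\in\mathcal I\}$ that contains $y^*$.

By maximality, all inequalities indexed outside $\mathcal I$ are strict at every point of $\mathcal C\cap\mathcal K$. Hence $\mathcal C\cap\mathcal K$ is open in $\mathcal C$. It is also closed and nonempty, so it equals $\mathcal C$. Therefore

$$
b_jq_j(t_b,y)>0\qquad\text{for all }y\in\mathcal C,\ j\notin\mathcal I. \tag{4}
$$

*Building the curves.* Let $c$ denote the coefficient vector of a system of $k-1$ polynomials in $y$ of degree at most $\delta$; shorter systems are padded with zeros. There are semialgebraic maps $\xi_1,\dots,\xi_H$, defined over $\mathbb Q$ and depending only on $k$ and $\delta$, such that every connected component of the zero set of any such system contains one of the points $\xi_h(c)$.

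To obtain them, take a cylindrical algebraic decomposition of $(c,y)$-space adapted to the equations, with the coordinates $c$ first [11, Ch. 5]. The fiber of a cell over $c$ is empty or connected, and the zero set is a union of such fibers. For each cell, select a point of its fiber coordinate by coordinate. Use the value of a section, the midpoint of a bounded interval, the point at distance 1 from the end of a half-line, or 0 on a full line. For an empty fiber, select the origin.

For $|\mathcal I|\le k-1$, let $c_{\mathcal I}(t)$ be the coefficient vector of $\{q_i(t,\cdot)\}_{i\in\mathcal I}$. For each $h$, define

$$
b_j(t)=\begin{cases}+1,& q_j\big(t,\xi_h(c_{\mathcal I}(t))\big)>0,\\-1,&\text{otherwise,}\end{cases}\qquad j\notin\mathcal I. \tag{5}
$$

By (4), every strict pattern agrees outside $\mathcal I$ with (5), for some $\mathcal I$, $h$, and $t$. We do not need the maps $\xi_h$ to be continuous.

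*Sweeping a curve.* The condition in (5) is a fixed first-order formula in $t$ and the coefficients of $q_i$, $i\in\mathcal I\cup\{j\}$. By quantifier elimination [11, Ch. 2], it is a Boolean combination of sign conditions on fixed integer polynomials in these quantities. Substituting the data leaves $\mathcal O(1)$ polynomials in $t$ of bounded degree. We call the real roots of the nonzero ones the *breakpoints* of $j$. The value $b_j(t)$ is constant on each open interval that they delimit.

Represent a breakpoint by its polynomial and its position among that polynomial's real roots. Counting roots, comparing two breakpoints, and evaluating (5) at a breakpoint, just to its right, or near $-\infty$ are again fixed first-order questions. Each costs $\mathcal O(1)$.

For given $(\mathcal I,h)$, sort the $\mathcal O(N)$ breakpoints, and traverse them and the intervals they delimit from left to right. At each breakpoint, update only the indices that own it, together with $\sum_{j\notin\mathcal I}b_jw_j$. This takes $\mathcal O(N)$ updates in total. In every state, visit all $2^{|\mathcal I|}$ choices of the remaining signs. One sweep costs $\mathcal O(N\log N)$, and there are $\mathcal O(N^{k-1})$ sweeps.

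No numerical value of $\eta$ is needed. Each test asks for the sign of a polynomial of bounded degree in $\eta$, and we answer with the sign of its lowest nonzero coefficient, or with zero if there is none. Only finitely many tests are possible, so the computation coincides with the one for every sufficiently small $\eta>0$. We have proved Lemma 3.

**Lemma 3.** *For fixed $k$ and $\delta$, one can visit a sequence of $\mathcal O(N^k)$ sign vectors that includes every strict pattern, holding $\sum_i b_iw_i$ at each visit, with cost $\mathcal O(N^k\log N)$ and storage $\mathcal O(N)$.* □

We apply Lemma 3 to the polynomials of Lemma 2, with $w_i=\operatorname{vec}(X_i)$. Fig. 1 summarizes the procedure.

> **Algorithm 1: Sweep**
>
> **Input:** $X_1,\dots,X_N$.
>
> 1. Form the $p_i$ of Lemma 2 and the $q_i$ of (3), with $k=\kappa$ and $\delta=2$.
> 2. For every $\mathcal I$ with $|\mathcal I|\le\kappa-1$ and every $h\le H$:
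>    - Sort the breakpoints of (5) and sweep $t$, maintaining $\sum_{j\notin\mathcal I}b_j(t)X_j$.
>    - In each state, complete $b$ on $\mathcal I$ in all ways. If $\sigma_{\max}(S(b))$ is the largest so far, record $S(b)$ and the number of the visit.
> 3. Repeat step 2 up to the recorded visit.
>
> **Output:** the current $b$.

*Fig. 1. Exact rank-1 L1-TUCKER2 with cost $\mathcal O(N^\kappa\log N)$.*

For fixed $D,M$, comparing two largest singular values is a fixed first-order question and costs $\mathcal O(1)$. The comparison uses the original samples, so the perturbation introduces no error. Every test evaluates fixed integer polynomials at $\mathcal O(1)$ coefficients, indices, or running sums, which also bounds the size of the numbers. Our main result follows.

**Proposition 1.** *For fixed $D,M$ and arbitrary real data, Algorithm 1 solves (2) exactly with cost*

$$
\mathcal O(N^\kappa\log N),\qquad \kappa=\min\{\rho-1,\ D+M-2\},
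$$

*and storage $\mathcal O(N)$. For integer entries of $L$ bits, all numbers used have $\mathcal O(L+\log N)$ bits.* □

### C. Exact Algorithm 2: Search for matrices of growing size

When $D$ and $M$ grow with $N$, the constants of Algorithm 1 matter. We then use the following result of [10]: all realizable sign conditions of $N>k$ polynomials of degree at most 2 in $k$ variables can be listed with $N(N/k)^k2^{\mathcal O(k)}$ operations.

It applies to Lemma 2 because $\kappa<\rho\le N$. Algorithm 2 lists the strict patterns and keeps the best. Two patterns are compared through the largest roots of the characteristic polynomials of $S(b)^\top S(b)$, at polynomial cost [11, Ch. 10].

**Proposition 2.** *There is an absolute constant $C$ such that, for all $N,D,M$, Algorithm 2 solves (2) exactly with cost $(CN/\kappa)^\kappa\operatorname{poly}(N,D,M)$.* □

For example, generic data with $D=M=\sqrt N$ have $\rho=N$. Both algorithms of [1] then examine at least $2^{N-1}$ candidates, whereas Algorithm 2 costs $2^{\mathcal O(\sqrt N\log N)}$.

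### D. Higher rank and higher order

Consider samples $\mathcal X_i\in\mathbb R^{D_1\times\dots\times D_r}$ and factors $U_j\in\mathbb R^{D_j\times d_j}$ with orthonormal columns. Let $\mathcal G(\mathcal X)=\mathcal X\times_1U_1^\top\cdots\times_rU_r^\top$ denote the core. We maximize $\sum_i\|\mathcal G(\mathcal X_i)\|_1$, which includes (1). Put

$$
k=\sum_{j=1}^r\Big(D_jd_j-\frac{d_j(d_j+1)}2\Big). \tag{6}
$$

By Givens QR factorization, each $U_j$ is, up to column signs, a product of $D_jd_j-d_j(d_j+1)/2$ rotations in fixed coordinate planes, applied to $[I_{d_j};0]$. Column signs do not affect the metric. Substitute $(1-t^2)/(1+t^2)$ and $2t/(1+t^2)$ for the cosine and sine of each angle. This parametrizes a dense set of such products by $\mathbb R^k$. Each core entry becomes a polynomial of degree at most $2k$, divided by $\prod_l(1+t_l^2)>0$.

Apply Lemma 3 to the $\mathcal O(N)$ numerators that are not identically zero. They are indexed by a sample $i$ and a core position $e$. The attached vector has one slot for each core position, with $\mathcal X_i$ in slot $e$ and zeros elsewhere. Each visit then supplies the tensors $\mathcal S_e=\sum_i b_{i,e}\mathcal X_i$. We give it the score

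$$
\max_{U_1,\dots,U_r}\ \sum_e[\mathcal G(\mathcal S_e)]_e .
$$

The expression being maximized never exceeds the L1 metric. By the limit argument of Lemma 2, some strict pattern has a score equal to the optimum. Hence any factors attaining the best score are optimal. Comparing two scores, and finding the final factors as algebraic numbers over the data, are semialgebraic problems of fixed size.

**Proposition 3.** *For fixed sizes and ranks with $k\ge1$ in (6), the problem is solvable exactly with cost $\mathcal O(N^k\log N)$. In particular, the exponent is $d(D+M-d-1)$ for (1), and $\sum_j(D_j-1)$ for rank 1 and any order.* □

We do not claim that the exponent (6) is optimal above rank 1.

## III. Hardness

### A. Connection to L1-PCA

For $M=1$, problem (2) is L1-PCA in dimension $D$ [1]. Hardness inherited in this way uses only one of the two factors. We need an embedding that uses all $D+M-2$ degrees of freedom. It rests on one dominant sample and a quadratic penalty around a discrete set. Related devices appear for zonotopes in [6, Secs. 4 and 5].

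Let $1\le k\le D+M-2$. For an integer $\lambda\ge1$, integers $\alpha_i$, and vectors $\beta_i\in\mathbb Z^k$, define

$$
\Phi(x)=\sum_{i=1}^{N-1}|\alpha_i+\beta_i^\top x|-\lambda\|x\|^2,\qquad x\in\mathbb R^k. \tag{7}
$$

For signs $b_1,\dots,b_{N-1}$, write $A=\sum_i b_i\alpha_i$ and $B=\sum_i b_i\beta_i$, and define the integer $\Psi(b)=4\lambda A+\|B\|^2$. The function $A+B^\top x-\lambda\|x\|^2$ is maximized at $x=B/(2\lambda)$. Thus

$$
\max_x\Phi(x)=\frac1{4\lambda}\max_b\Psi(b). \tag{8}
$$

Split the $k$ coordinates into two blocks of lengths at most $D-1$ and $M-1$. Pad the corresponding parts $\beta_i^{(1)},\beta_i^{(2)}$ with zeros to those lengths. Choose a positive integer $K\ge\sum_i(|\alpha_i|+\|\beta_i\|_1)$, put $T=2K^2$, and form the $N$ samples

$$
X_0=\begin{bmatrix}2\lambda T^2&0\\0&0\end{bmatrix},\qquad
X_i=\begin{bmatrix}\alpha_i&T\beta_i^{(2)\top}\\T\beta_i^{(1)}&0\end{bmatrix}. \tag{9}
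$$

Negating $b$ does not change $\sigma_{\max}(S(b))$, so we normalize $b_0=1$. The corner entry of $S(b)$ is then $\tau=2\lambda T^2+A\ge T^2$. Set

$$
\theta_j=T^2\|B^{(j)}\|^2/\tau^2,\qquad \theta=\theta_1+\theta_2\le K^2/T^2<1,
$$

so that $\|S(b)\|_F^2=\tau^2(1+\theta)$.

The vectors $[1;TB^{(j)}/\tau]$, $j=1,2$, give the bilinear form of $S(b)$ the value $\tau(1+\theta)$. The product of their squared norms is $\prod_j(1+\theta_j)\le e^\theta$. Using $e^{-\theta}\ge1-\theta$, we obtain

$$
(1-\theta^2)\|S(b)\|_F^2\le\sigma_{\max}^2(S(b))\le\|S(b)\|_F^2 .
$$

Moreover,

$$
\|S(b)\|_F^2=4\lambda^2T^4+T^2\Psi(b)+A^2,\qquad
\theta^2\|S(b)\|_F^2=(1+\theta)\frac{T^4\|B\|^4}{\tau^2}\le2K^4 .
$$

Hence $\sigma_{\max}^2(S(b))-4\lambda^2T^4-T^2\Psi(b)$ lies in $[-2K^4,K^2]$. This interval is shorter than $T^2=4K^4$, and $\Psi$ takes integer values. Lemma 4 follows.

**Lemma 4.** *The samples (9) have $\rho\le k+1$. Every optimal sign vector for them with $b_0=1$ maximizes $\Psi$, and so determines $\max\Phi$ by (8).* □

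The same proof works for samples of order $r$. One places $r$ blocks of $T\beta_i$ along the $r$ fibers through the corner, and uses the tensor spectral norm with $\theta=\sum_j\theta_j$. Propositions 4 and 5 therefore also hold with $\sum_j(D_j-1)$ in place of $D+M-2$.

Next, we write a table of values into the form (7). Let $g:\{-R,\dots,R\}\to\mathbb Z$, and let $\Lambda>2\max|g|$. Consider the lines $l_s(t)=\Lambda(2st-s^2)+g(s)$ and their differences

$$
\Delta_s(t)=l_{s+1}(t)-l_s(t)=\Lambda(2t-2s-1)+g(s+1)-g(s).
$$

The differences decrease in $s$, since $\Delta_{s+1}-\Delta_s\le-2\Lambda+4\max|g|<0$. Consequently,

$$
\max_sl_s=l_{-R}+\sum_s\max\{\Delta_s,0\}=\tfrac12(l_{-R}+l_R)+\tfrac12\sum_s|\Delta_s|.
$$

Rearranging gives Lemma 5.

**Lemma 5.** *For every real $t$,*

$$
\sum_{s=-R}^{R-1}|\Delta_s(t)|-2\Lambda t^2=2\max_{|s|\le R}\big[g(s)-\Lambda(t-s)^2\big]+2\Lambda R^2-g(R)-g(-R).\qquad\square
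$$

### B. Size of candidate sets

The set of cell signatures searched in [1] does not change when each sample is multiplied by its own positive number. Neither does our set of strict patterns. We now bound the size of every candidate set with this property.

In (7), take $\lambda=4$ and the terms $2|2x_j-2s-1|$, for $1\le j\le k$ and $-R\le s<R$. Lemma 5, with $g=0$ and $\Lambda=1$, gives

$$
\Phi(x)=4kR^2-4\operatorname{dist}\big(x,\{-R,\dots,R\}^k\big)^2 .
$$

Choose an integer point $z$ with all $|z_j|<R$. For each $j$, halve the two terms with $s=z_j-1$ and $s=z_j$. This subtracts

$$
\sum_j\big(|2(x_j-z_j)+1|+|2(x_j-z_j)-1|\big),
$$

which is minimal exactly when $\|x-z\|_\infty\le1/2$. Thus $z$ is the unique maximizer of the modified $\Phi$.

If $b$ maximizes the modified $\Psi$, then $x=B/(2\lambda)$ satisfies

$$
\Phi(x)\ge A+B^\top x-\lambda\|x\|^2=\max\Phi.
$$

So $x=z$ and equality holds, which forces $b_{j,s}=\operatorname{sgn}(2z_j-2s-1)$. These vectors are distinct for the $(2R-1)^k$ choices of $z$. Using the same $K$ for all choices, the instances (9) differ only by positive rescaling of samples. Each has $\rho=k+1$, and Lemma 4 yields Proposition 4.

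**Proposition 4.** *Let $1\le k\le D+M-2$ and $N=2Rk+1$, with $R\ge1$ an integer. There are $N$ samples with $\kappa=k$ such that any set containing an optimal sign vector for every positive rescaling of them has at least*

$$
\Big(\frac{N-1}{\kappa}-1\Big)^{\kappa}
$$

*elements.* □

### C. Hardness of the exponent

We now consider arbitrary algorithms. From here on, time is measured on a random-access machine with logarithmic cost. On integer entries of polynomial magnitude, Algorithm 1 takes time $N^\kappa\operatorname{polylog}N$. The exponent 1 cannot be lowered, since the output has length $N$. We therefore fix $2\le k\le D+M-2$.

Take a MAX-SAT instance with $n$ variables and distinct nonempty clauses of width at most $w=\lceil n^{2/3}\rceil$. It has at most $(2n+1)^w=2^{o(n)}$ clauses. We encode it with $N=2^{n/k+o(n)}$ samples. Chinese remaindering was used earlier to pack Boolean vectors into few coordinates by Williams [13].

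*Encoding assignments.* Take the shortest initial list of odd primes $p_1,\dots,p_r$ with $\sum_l\lfloor\log_2p_l\rfloor\ge\lceil n/k\rceil$, and let $P$ be their product. Then $r=o(n)$, $p_r=n^{\mathcal O(1)}$, and

$$
n/k\le\log_2P\le\lceil n/k\rceil+r+\log_2p_r=n/k+o(n).
$$

Let $\mathcal Z=\{z\in\mathbb Z^k:\|z\|_\infty\le(P-1)/2\}$. Give each Boolean variable its own position among the lowest $\lfloor\log_2p_l\rfloor$ bits of the residues $z_j\bmod p_l$. Every $z\in\mathcal Z$ defines an assignment, and every assignment arises by the Chinese remainder theorem. Let $F(z)$ count the satisfied clauses.

*Splitting clauses into functions of one variable.* The indicator $\chi(z)$ of a clause depends only on $z\bmod Q$, where $Q$ is the product of the primes used by its variables. Here $Q$ is odd and $Q\le p_r^w=2^{o(n)}$. Fourier inversion gives

$$
\chi(z)=\sum_{a\in\mathbb Z^k,\ \|a\|_\infty\le(Q-1)/2}\operatorname{Re}\big(\hat\chi(a)\exp(2\pi\mathrm i\,a^\top z/Q)\big),\qquad|\hat\chi(a)|\le1 .
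$$

Index the summands of all clauses by $e=1,\dots,E$, and call their frequency vectors $a_e$. Since $k$ is fixed, $E=2^{o(n)}$. Put $R_e=kQP$. For each integer $|s|\le R_e$, compute an integer $g_e(s)$ within distance 1 of

$$
3E\operatorname{Re}\big(\hat\chi(a_e)\exp(2\pi\mathrm is/Q)\big).
$$

Append $k$ *coordinate terms*, with $a_e$ a standard basis vector, $R_e=(P-1)/2$, and $g_e=0$. On $\mathcal Z$, the function $G(z)=\sum_eg_e(a_e^\top z)$ satisfies $|G(z)-3EF(z)|\le E$. Thus $\max F$ is the integer nearest to $\max G/(3E)$.

The frequencies of each clause form a cube, invariant under coordinate permutations and sign changes. Hence

$$
\sum_ea_ea_e^\top=\mu I_k \tag{10}
$$

for a positive integer $\mu=2^{o(n)}$.

*Passing to real variables.* Set $W=\sum_e\max|g_e|$ and $\Lambda=(2W+1)(1+\max_e\|a_e\|^2)$. Both are $2^{o(n)}$. Define

$$
\Gamma(x)=\sum_e\ \max_{|s_e|\le R_e}\big[g_e(s_e)-\Lambda(a_e^\top x-s_e)^2\big].
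$$

We claim that $\max_{\mathbb R^k}\Gamma=\max_{\mathcal Z}G$. Consider any choice of the integers $s_e$, and let $z\in\mathcal Z$ collect the choices for the coordinate terms. If $s_e=a_e^\top z$ for all $e$, the sum is at most $G(z)$, with equality at $x=z$. Otherwise, some non-coordinate term satisfies, by Cauchy–Schwarz,

$$
1\le(a_e^\top z-s_e)^2\le(1+\|a_e\|^2)\big(\|x-z\|^2+(a_e^\top x-s_e)^2\big).
$$

The total penalty is then at least $2W+1$, so the sum is below $-W\le\min G$. This proves the claim.

*Forming the samples.* Apply Lemma 5 to each term, with $t=a_e^\top x$, and add the identities using (10). Up to a known additive constant, $2\Gamma$ has the form (7), with $\lambda=2\Lambda\mu$ and

$$
N=1+2\sum_eR_e=2^{n/k+o(n)}.
$$

All coefficients $\alpha_i,\beta_i$ have magnitude at most $N^{1+o(1)}$, so we may take $K=N^{2+o(1)}$. The entries of (9) then have magnitude at most $8\lambda K^4=N^{8+o(1)}$. The construction takes time $N^{1+o(1)}$. By Lemma 4, an optimal sign vector yields $\max F$ in a further $N^{1+o(1)}$ time.

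*Removing the width bound.* For a CNF formula with $m\le2^{\sqrt n}$ clauses of arbitrary width, use Schuler's branching [14]. Delete tautologies and repeated literals. While some clause has more than $w$ literals, either replace it by its first $w$ literals or set those literals to false. The formula is satisfiable exactly when some resulting formula is.

Each branch has at most $m$ steps of the first kind and $n/w$ of the second. There are therefore at most $(m+n+1)^{n/w}=2^{o(n)}$ resulting formulas. Discard those with an empty clause, and apply the reduction to each of the others. We have proved Proposition 5.

**Proposition 5.** *Fix $D,M$, an integer $2\le k\le D+M-2$, and $0<\varepsilon\le1$. Suppose that (2) can be solved in time $\mathcal O(N^{k-\varepsilon})$ on instances with $\rho\le k+1$ and integer entries of magnitude at most $N^9$. Then both of the following problems on $n$ variables can be solved in time $2^{(1-\varepsilon/k+o(1))n}$:*

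1. *MAX-SAT with distinct clauses of width at most $\lceil n^{2/3}\rceil$;*
2. *CNF-SAT with at most $2^{\sqrt n}$ clauses of arbitrary width.* □

Thus, if either problem requires time $2^{(1-o(1))n}$, the exponent in Proposition 1 is optimal for every fixed $D$, $M$, and bound $\rho\le DM$ on the span.

This assumption differs from the Strong Exponential Time Hypothesis, which concerns fixed clause width. Subexponential algorithms for fixed width were announced in October 2026 (see [15]), and exponential savings depending on the width are known for fixed-width MAX-SAT [16]. We know of no algorithm with constant savings in the exponent for either problem above.

### D. Hardness of improving on exhaustive search

Finally, let $D$ and $M$ be unrestricted. For $M=1$ and bounded integer entries, the square of the objective in Lemma 1 is a quadratic in $b$ with small coefficients. Williams' algorithm [17] maximizes it exponentially faster than $2^N$. For matrix samples, such a speedup would have much stronger consequences.

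We use Barrington's theorem [18], after the standard balancing of formulas to logarithmic depth. Given a Boolean formula $\varphi$ in variables $b\in\{\pm1\}^n$, it constructs in polynomial time indices $i_l$ and $5\times5$ permutation matrices $P_l^{+},P_l^{-}$, $l=1,\dots,L$, with the following property. If

$$
C_l=\tfrac12(P_l^++P_l^-)+\tfrac12b_{i_l}(P_l^+-P_l^-),
$$

then $\Pi=C_1\cdots C_L$ is the identity when $\varphi(b)$ is true, and a 5-cycle otherwise.

Let $C_0=I_5-\frac15\mathbf 1\mathbf 1^\top$. Define the block matrix $C(b)$ by $(C(b)y)_l=C_ly_{l+1}$, with indices modulo $L+1$. Its norm is at most 1. Thus $\sigma_{\max}(I+C(b))\le2$, with equality exactly when $C(b)y=y$ for some $y\ne0$. This is equivalent to the existence of $y_0\ne0$ with $C_0\Pi y_0=y_0$.

If $\Pi=I_5$, every $y_0\perp\mathbf 1$ satisfies this equation. If $\Pi$ is a 5-cycle, the equation first gives $y_0\perp\mathbf 1$, then $\Pi y_0=y_0$, and hence $y_0=0$. So the norm equals 2 exactly when $\varphi(b)$ is true.

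Write $10(I+C(b))=X_0+\sum_{i=1}^nb_iX_i$. These $N=n+1$ samples have polynomial size and integer entries in $[-10,10]$. If $\varphi$ is satisfiable, every optimal sign vector with $b_0=1$ is a satisfying assignment. This proves our last result.

**Proposition 6.** *Suppose that, for some $0<\varepsilon<1$, problem (2) can be solved in time $2^{(1-\varepsilon)N}\operatorname{poly}(N,D,M)$ on integer entries in $[-10,10]$. Then satisfiability of arbitrary Boolean formulas with $n$ variables and size $s$ can be decided in time $2^{(1-\varepsilon)n}\operatorname{poly}(n,s)$.* □
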